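\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert_{n}}
\newcommand{\cZ}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Gaussian Noise plus Jumps: the Dynamics of Clipped SGD\\ on Arbitrary Data in High Dimensions}
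\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exact high-dimensional descriptions of SGD with a nonlinear update, such as gradient clipping, assume data that are Gaussian or behave as if they were. Data with near-duplicates, small clusters or sparse features do not. We determine the dynamics without such an assumption. On any dataset whose normalized Gram matrix has bounded norm, the predictions of a stochastic first-order method have a L\'evy--Khintchine decomposition: a deterministic drift, a Gaussian field independent of the sampling, and compensated jumps caused by a few other samples. The three parts are determined by a closed causal system with an asymptotically unique solution. The number of samples responsible for the jumps depends on the required accuracy and not on the dimension. Through a time discretization whose error is uniform in the dimension, the result applies to single-sample clipped SGD, both on a fixed dataset and on a stream from any distribution with bounded normalized features. As a consequence, we find the necessary and sufficient condition for the dynamics to follow the state evolution given by the spectrum of the data.
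\end{abstract}

\section{Introduction}

In high dimensions, the learning curves of stochastic gradient descent (SGD) often follow deterministic equations, and questions about an optimizer become questions about those equations. An example is gradient clipping, which passes each stochastic gradient through
\[
\clip_c(g)=\min\{1,c/\|g\|\}\,g .
\]
\citet{marshall} derived such equations for clipped SGD (C-SGD) on least squares and used them to decide when clipping helps. Their equations close because the data are Gaussian. The prediction error on a new sample is then Gaussian, and the risk determines how often a gradient is clipped. They observe that the same equations fit some real datasets, and they identify the effect of clipping on the drift as the quantity that is hard to compute for general data.

For general data, the form of the answer has to change. An update on one sample moves the prediction on every other sample in proportion to their inner product. Many small inner products produce Gaussian noise, while a near-duplicate produces a jump. A dataset can contain both, and the two effects interact: a jump changes which gradients are clipped, which changes the noise, which changes later jumps.

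We give a theory that covers all of these situations. After introducing the setting (Sec.~\ref{sec:setup}), we prove the following.
\begin{itemize}[leftmargin=*]
\item For arbitrary deterministic matrices of bounded norm, a first-order method with independent randomness at each sample is described by a \emph{homogenized process with jumps}. Its drift, covariance and jump kernel solve a closed system (Sec.~\ref{sec:main}). No randomness, delocalization or sparsity of the matrices is assumed.
\item To accuracy $\varepsilon$, each prediction receives jumps from a number of samples that is bounded uniformly over all datasets (Sec.~\ref{sec:main}).
\item This describes C-SGD with batch size one, with or without reuse of data, and with arbitrary labels (Sec.~\ref{sec:sgd}).
\item For homogeneous sign-symmetric methods, the system reduces to a scalar recursion driven by the spectrum if and only if a Lindeberg condition holds for the powers of the Gram matrix (Sec.~\ref{sec:spectrum}).
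\end{itemize}

\paragraph{Related work:}
High-dimensional limits of streaming SGD were established by \citet{benarous} and \citet{collins}, among others. \citet{gheissari} extend the Gaussian limits to mixtures of product measures. For multi-pass SGD, \citet{paquette} treat linear updates under a quasi-randomness condition on the data, and \citet{fanwang} treat multi-index models with isotropic random data. The limit in the latter work already has jumps, which a sample receives from its own updates.

The closest results concern the universality of state evolution \citep{bayati}. \citet{dudeja} and \citet{wang} cover matrices whose only randomness is a conjugation by signs or signed permutations. \citet{gorini} cover deterministic matrices, including variants of the Walsh--Hadamard matrix, and ask for minimal assumptions under which effective dynamics exist and can be calculated. For structured matrices, these works require the off-diagonal entries to be at most $n^{-1/2+o(1)}$. At the opposite extreme, processes on sparse graphs are described by local weak limits \citep{lacker}. Theorem~\ref{thm:main} needs no condition on the entries. It does rely on randomness in the algorithm, so it does not imply the results of \citet{gorini} on fully deterministic iterations.

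Several ideas in the proof are borrowed. Pairing a divergence-free nonlinearity with a trace-free matrix is the principle behind orthogonal message passing \citep{maping,cakmak}; we remove all large entries of the matrix in place of its trace. A finite cluster coupled to a self-consistent Gaussian bath is a familiar approximation in condensed matter physics \citep{maier}. Lemma~\ref{lem:words} is an asymptotic freeness statement in the spirit of \citet{anderson} and \citet{au}. We obtain Gaussian limits by the method of second-order Poincar\'e inequalities \citep{chatterjee,nourdin}.

\section{Problem setup}\label{sec:setup}

A sample $z$ consists of a feature vector $x$ and a label of any kind. Given i.i.d.\ samples $z_1,z_2,\dots$ and a deterministic $\theta_0$, we consider
\begin{equation}\label{eq:sgd}
\theta_{k+1}=\theta_k-\frac1d\,x_{k+1}\,\psi\big(k/d,\inner{x_{k+1}}{\theta_k},z_{k+1}\big).
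\end{equation}
Multi-pass SGD is the case in which the sampling distribution is uniform on a finite dataset.

\begin{assumption}\label{ass:data}
The matrix $K=\E xx^T$ satisfies $\|K\|\le1$, and $\|x\|^2\le Ld$ almost surely. The function $\psi$ is bounded by $L$ and is $L$-Lipschitz in its first two arguments.
\end{assumption}

Here $d$ plays the role of the intrinsic dimension, and the ambient dimension is unrestricted. C-SGD on least squares, with learning rate $\eta(t)/d$ and threshold $c(t)\sqrt d$, corresponds to
\begin{equation}\label{eq:clip}
\psi(t,h,(x,y))=\eta(t)\,\clip_{c(t)\sqrt d/\|x\|}(h-y).
\end{equation}
This $\psi$ is admissible when the schedules are bounded and Lipschitz and $\|x\|^2/d$ is bounded below.

Suppose the samples are processed in batches of size proportional to $d$. Let $X$ be the $n$-row data matrix, and let $b_i^t$ count the appearances of sample $i$ in batch $t$. The predictions $h=X\theta$ then satisfy
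\begin{equation}\label{eq:batch}
h^t=X\theta_0-\frac{XX^T}{d}\sum_{s<t}u^s,\qquad u_i^t=b_i^t\,\psi_i^t(h_i^t).
\end{equation}
Section~\ref{sec:sgd} reduces \eqref{eq:sgd} to \eqref{eq:batch}. Our main theorem concerns the more general iteration
\begin{equation}\label{eq:iter}
h^t=a^t+\sum_{s<t}A^{ts}u^s,\qquad u^t_i=f_i^t(h_i^0,\dots,h_i^t,\omega_i),\qquad 0\le t\le T,\quad 1\le i\le n .
\end{equation}

\begin{assumption}\label{ass:iter}
The numbers $T$, $L$ and $q$ are fixed. Everything else may depend on $n$.
\begin{enumerate}[label=(\alph*),nosep]
\item The vectors $a^t\in\R^n$ and the $n\times n$ matrices $A^{ts}$ are deterministic, and $\|A^{ts}\|\le L$.
\item $\omega_i=(w_i,b_i)$, where $w_i\sim N(0,I_q)$ and $b_i$ takes at most $L$ values, with any law. All these variables are independent.
\item Each $f_i^t$ is $C^2$ in $(h,w)$, with first and second derivatives bounded by $L$. Changing $b$ changes its value by at most $L$.
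\end{enumerate}
\end{assumption}

The form \eqref{eq:iter} also accommodates momentum, Gaussian initialization and models with finitely many indices. We collect the time indices into blocks and write $h=a+Au$, with $A$ strictly lower triangular. A property of a block matrix is always meant for each block.

For a vector or matrix $Y$, possibly random, let $\nrm{Y}^2=\frac1n\E\|Y\|_F^2$. We write $Y\approx Y'$ if $\nrm{Y-Y'}\to0$ as $n\to\infty$. A sequence of matrices is \emph{bounded} if its operator norms are almost surely at most a constant.

\begin{definition}[Local and diffuse matrices]\label{def:local}
A bounded deterministic sequence $Y$ is \emph{sparse} if the number of nonzero entries in each row and column is bounded. It is \emph{local} if
\[
\lim_{\delta\to0}\limsup_{n\to\infty}\frac1n\sum_{i,j}Y_{ij}^2\,\mathbf 1\{|Y_{ij}|\le\delta\}=0 .
\]
A bounded sequence $Y$, possibly random, is \emph{diffuse} if $\frac1n\E\sum_{i,j}Y_{ij}^4\to0$.
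\end{definition}

Permutation matrices are local, and normalized Hadamard matrices are diffuse. Along a subsequence, every bounded deterministic sequence is the sum of a local and a diffuse one. The local part is obtained by discarding the small entries and then clipping the singular values (Lemma~\ref{lem:split}).

\section{Homogenized SGD with jumps}\label{sec:main}

\begin{definition}[Homogenized process]\label{def:process}
Take a block vector $m$, a positive semidefinite block matrix $C$ and a strictly lower triangular block matrix $S$, all deterministic. Let $\hat\xi\sim N(0,C)$ be independent of $\omega$. Define successively, for $t=0,\dots,T$,
\begin{equation}\label{eq:process}
\begin{aligned}
\hat h^t&=m^t+\hat\xi^t+\sum_{s<t}S^{ts}\hat\zeta^s, &\qquad
\hat u_i^t&=f_i^t(\hat h_i^0,\dots,\hat h_i^t,\omega_i),\\
J^{ts}&=\E\,\frac{\partial\hat u^t}{\partial\hat\xi^s}\quad(s\le t), &
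\hat\zeta^t&=\hat u^t-\E\hat u^t-\sum_{s\le t}J^{ts}\hat\xi^s .
\end{aligned}
\end{equation}
Set $\Gamma=\Cov\hat\zeta$. A \emph{solution} is a deterministic sequence $(m,C,S,M)$ in which $C$ is bounded, $S$ is local, $M$ is diffuse and strictly lower triangular, and
\begin{equation}\label{eq:LK}
m\approx a+A\,\E\hat u,\qquad S+M\approx A(I+JM),\qquad C\approx M\Gamma M^T. \tag{\texttt{LK}}
\end{equation}
\end{definition}

\paragraph{Remark:} Substituting for $\hat\zeta$ gives
\[
\hat h=\underbrace{m}_{\text{drift}}+\underbrace{(I-SJ)\hat\xi}_{\text{Gaussian}}+\underbrace{S(\hat u-\E\hat u)}_{\text{compensated jumps}} .
\]
For SGD, $\hat u_j^s$ vanishes unless sample $j$ is drawn at step $s$. The entry $S_{ij}^{ts}$ gives the size of the jump that such a draw leaves in prediction $i$ at step $t$. The matrices $J$ and $\Gamma$ take over the roles of the descent and variance reduction factors of \citet{marshall}.

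Write $h_i=(h_i^0,\dots,h_i^T)$, and let $W_2$ denote the quadratic Wasserstein distance between the laws of two random vectors.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:iter} holds.
\begin{enumerate}[label=(\roman*)]
\item Every subsequence has a further subsequence along which a solution exists. It can be chosen with equality in \eqref{eq:LK} and with operator norms bounded in terms of $T,L,q$.
\item Any two solutions along the same subsequence agree up to $\approx$. For every solution, $J$ and $\Gamma$ are local.
\item For every solution,
\begin{equation}\label{eq:main}
\frac1n\sum_{i=1}^nW_2^2(h_i,\hat h_i)\longrightarrow0 .
\end{equation}
Moreover, $\frac1n\sum_i\big(\phi_i(h_i)-\E \phi_i(\hat h_i)\big)\to0$ in $L^2$ for any $1$-Lipschitz functions $\phi_i$.
\end{enumerate}
\end{theorem}

The proof, given in Appendix~\ref{app:main}, also shows that the joint laws at any fixed number of samples agree in the same averaged sense. Subsequences appear because nothing relates the datasets of different sizes. The following version avoids them.

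\begin{theorem}\label{thm:uniform}
There is a constant $\kappa=\kappa(T,L,q)$, and for every $\varepsilon>0$ a number $D=D(\varepsilon,T,L,q)$, with the following property. For every $n$ and every iteration satisfying Assumption~\ref{ass:iter}, there is a tuple $(m,C,S,M)$, whose matrices have norm at most $\kappa$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item each block of $S$ has at most $D$ nonzero entries in every row and column;
\item each block of $M$ satisfies $\frac1n\sum_{i,j}M_{ij}^4\le\varepsilon$;
\item the three relations in \eqref{eq:LK} hold with error at most $\varepsilon$ in $\nrm{\cdot}$;
\item the left side of \eqref{eq:main} is at most $\varepsilon$.
\end{enumerate}
\end{theorem}

Informally, each prediction interacts with a bounded number of samples. The rest of the dataset acts on it through a drift, a Gaussian noise and a linear response.

\paragraph{Solving the equations:}
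The system is causal. Once the process is known before step $t$, the right side of the middle equation in \eqref{eq:LK} is known in block row $t$. Its large entries form $S$, the remainder forms $M$, and the other two equations give $m$ and $C$. For sparse $S$, each $\hat h_i$ is a function of boundedly many Gaussian and sampling variables. Since $J$ and $\Gamma$ are local, only $O(n)$ of their entries matter at a given accuracy, and each is an integral of bounded dimension.

\begin{example}[One step]
Let $T=1$ and $a=0$, and let the $u^0_j$ be centered with variances $\sigma_j^2$. Then $A^{10}=S^{10}+M^{10}$, and $h_i^1$ is distributed approximately as
\[
\sum_jS^{10}_{ij}u_j^0+N\Big(0,\sum_j(M^{10}_{ij})^2\sigma_j^2\Big).
\]
This is the classical decomposition of a sum of independent variables. Theorem~\ref{thm:main} carries it through any fixed number of nonlinear steps with the same matrix.
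\end{example}

\begin{example}[Hidden neighbours]\label{ex:hidden}
Let $H$ be the normalized Walsh--Hadamard matrix indexed by $\mathbb F_2^r$. Fix $v\ne0$ in $\mathbb F_2^r$, and let $B$ be $H$ with the columns $j$ satisfying $v\cdot j=1$ set to zero. The Gram matrix
$\left(\begin{smallmatrix}I&B\\B^T&I\end{smallmatrix}\right)$
has off-diagonal entries at most $2^{-r/2}$, so no two samples are close. However, $(BB^T)_{i,i+v}=1/2$. After two multiplications by the Gram matrix, sample $i+v$ has an effect of order one on sample $i$. The splitting must therefore be redone at every step, as it is in \eqref{eq:LK}.
\end{example}

\section{Single-sample clipped SGD}\label{sec:sgd}

We now return to \eqref{eq:sgd}. For a stream we condition on the set of samples drawn, so that their random order supplies the variables $b_i$.

\begin{theorem}\label{thm:sgd}
Suppose that Assumption~\ref{ass:data} holds, and fix $T_0>0$. Let $z_1,\dots,z_n$ denote either
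\begin{enumerate}[label=(\alph*),nosep]
\item a fixed dataset from which SGD samples uniformly, where $d/L\le n\le Ld$; or
\item the first $\lfloor T_0d\rfloor$ samples of the stream, listed in a uniformly random order, followed by as many independent test samples.
\end{enumerate}
For every $\varepsilon>0$ there are $\tau=T_0/T\le\varepsilon$ and $L'$, depending only on $\varepsilon,L,T_0$, such that the following holds for all large $d$. There is an iteration of the form \eqref{eq:batch} which, given $z_1,\dots,z_n$, satisfies Assumption~\ref{ass:iter} with constant $L'$, and which can be coupled to SGD so that
\[
\max_{t\le T}\ \frac1n\sum_{i=1}^n\E\min\big\{1,\ |\inner{x_i}{\theta_{\lfloor t\tau d\rfloor}}-h_i^t|\big\}\le\varepsilon .
\]
Here $\psi_i^t$ is a mollification of $\psi(t\tau,\cdot,z_i)$. In case (b), some rows and columns of the Gram matrix are set to zero. With probability tending to one, their fraction is at most $\varepsilon$.
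\end{theorem}

Together, Theorems~\ref{thm:uniform} and~\ref{thm:sgd} describe the training and test predictions of C-SGD, to any fixed accuracy, by a homogenized process with a sparse jump kernel. They apply to one-hot and sparse features, to data with any pattern of duplicates, and to labels with no moments. Theorem~\ref{thm:sgd} is proved in Appendix~\ref{app:sgd}.

\section{When does the spectrum determine the dynamics?}\label{sec:spectrum}

For Gaussian features and an isotropic target, the data enter the learning curve only through a spectrum. We now identify the deterministic matrices for which a description of this kind holds.

Let $G$ be a bounded sequence of deterministic symmetric matrices whose spectral distributions converge to $\mu$. Call \eqref{eq:iter} a \emph{symmetric method} if:
\begin{itemize}[nosep]
\item $a=0$, $\omega_i=w_i$, and $A^{ts}=\varphi_{ts}(G)$ for fixed continuous functions $\varphi_{ts}$;
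\item $f^t$ does not depend on $i$ or $n$, and $f^t(-h,Ow)=-f^t(h,w)$ for a fixed orthogonal matrix $O$.
\end{itemize}
Its \emph{spectral state evolution} is the process \eqref{eq:process} with $n=1$ and $m=0$, whose parameters $\bar S,\bar C,\bar J,\bar\Gamma$ are determined causally by
\begin{equation}\label{eq:scalar}
\bar S+\bar M(\lambda)=\varphi(\lambda)\big(I+\bar J\bar M(\lambda)\big),\qquad
\int\bar M\,\dif\mu=0,\qquad
\bar C=\int\bar M\bar\Gamma\bar M^T\dif\mu .
\end{equation}
For example, take $h^{t+1}=Gu^t$ and let $\mu$ be the standard semicircle law. Then $\bar S^{20}=\bar J^{11}$, which is the Onsager coefficient of \citet{bayati}.

\begin{theorem}\label{thm:spectrum}
The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every symmetric method, the empirical law of $h_1,\dots,h_n$ converges in probability to the law given by the spectral state evolution.
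\item For every $k\ge1$,
\begin{equation}\label{eq:SLC}
\frac1n\sum_{i,j}\Big((G^k)_{ij}-\delta_{ij}\,\frac{\Tr G^k}{n}\Big)^4\longrightarrow0 . \tag{\texttt{SLC}}
\end{equation}
\end{enumerate}
\end{theorem}

We call \eqref{eq:SLC} the spectral Lindeberg condition. It requires no rate of decay, in contrast with the entrywise bounds $n^{-1/2+o(1)}$ used by \citet{dudeja} and \citet{wang}.

\begin{proof}
Assume \eqref{eq:SLC}. By polynomial approximation, $g(G)-(\int g\,\dif\mu)I$ is diffuse for every continuous $g$. Take
\[
m=0,\qquad S=\bar S\otimes I,\qquad C=\bar C\otimes I,\qquad M=\bar M(G).
\]
The process \eqref{eq:process} then consists of $n$ independent copies of the scalar one. Thus $J=\bar J\otimes I$ and $\Gamma=\bar\Gamma\otimes I$, and $\E\hat u=0$ by symmetry. By \eqref{eq:scalar}, the first two relations in \eqref{eq:LK} hold exactly, and both $M$ and $C-M\Gamma M^T$ are diffuse. These are the hypotheses of Proposition~\ref{prop:smooth} in Appendix~\ref{app:smooth}, which gives (i).

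Assume (i). Fix $t\ge0$ and consider $h^1=Yu^0$, where $Y=e^{-tG}$ and $u_i^0=g(w_i)$ with $g$ odd. This is the residual of gradient flow on pure label noise. Let $\sigma^2$ and $\kappa_4$ be the variance and fourth cumulant of $g(w_i)$. Then
\[
\frac1n\sum_i\E(h_i^1)^4=\frac{3\sigma^4}n\sum_i\Big(\sum_jY_{ij}^2\Big)^2+\frac{\kappa_4}n\sum_{i,j}Y_{ij}^4 .
\]
The $h_i^1$ are uniformly subgaussian. By (i), the expression above therefore tends to
\[
3\sigma^4\Big(\int e^{-2t\lambda}\dif\mu\Big)^2+\kappa_4s^4,\qquad s=\int e^{-t\lambda}\dif\mu .
\]
Comparing $g(w)=w$ with $g(w)=\sin w$, for which $\kappa_4\ne0$, gives $\frac1n\sum_{i,j}Y_{ij}^4\to s^4$. On the other hand, $\frac1n\sum_iY_{ii}\to s$, so
\[
\frac1n\sum_iY_{ii}^4\ge\Big(s^2+\frac1n\sum_i(Y_{ii}-s)^2\Big)^2-o(1).
\]
It follows that $Y-sI$ is diffuse. Linear combinations of the functions $e^{-t\lambda}$ are dense in the continuous functions on a compact interval, and \eqref{eq:SLC} follows.
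\end{proof}

\begin{corollary}\label{cor:clip}
Consider C-SGD \eqref{eq:clip} with fixed schedules in the setting of Theorem~\ref{thm:sgd}(a), with $\|x_i\|^2\ge d/L$ and $n/d\to\alpha$. Let $y_i=\inner{x_i}{\theta^*}+\epsilon_i$, where $\theta_0-\theta^*\sim N(0,I/d)$ and the $\epsilon_i$ are independent draws from a fixed symmetric law. Suppose that $G=XX^T/d$ has limiting spectrum $\mu$ and satisfies \eqref{eq:SLC}. Then, for each $t$, the empirical law of the errors $\inner{x_i}{\theta_{\lfloor td\rfloor}-\theta^*}$ converges in probability, and the limit depends on the features only through $\mu$ and $\alpha$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:sgd}(a) conditionally on $\theta^*$ and the noise, and subtract $X\theta^*$ from $h$. The initial value has the law of $G^{1/2}w$ with $w$ standard Gaussian. By \eqref{eq:SLC} with $k=1$, we may replace $\|x_i\|^2/d$ in \eqref{eq:clip} by $\int\lambda\,\dif\mu$. Next, approximate the bounded counts $b_i^t$ in probability by smooth bounded functions of Gaussian variables, and $\epsilon_i$ by a smooth odd one. The iteration is Lipschitz in $h$ uniformly over these approximations, so their effect can be made arbitrarily small. The result is a symmetric method, to which Theorem~\ref{thm:spectrum} applies. As the errors tend to zero, the limiting laws form a Cauchy family in the bounded Lipschitz metric.
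\end{proof}

\begin{example}[Two bases]
Let the dataset be the union of two orthogonal bases, so that $G=\left(\begin{smallmatrix}I&B\\B^T&I\end{smallmatrix}\right)$ with $B$ orthogonal. All such datasets have the same covariance and the same norms. Since $G^2=2G$, condition \eqref{eq:SLC} holds exactly when $B$ is diffuse. This includes block diagonal $B$ with Hadamard blocks whose size diverges arbitrarily slowly. For every other $B$ the spectral state evolution fails for some symmetric method, and Theorem~\ref{thm:main} gives the correct dynamics.
\end{example}

\section{Conclusion}

On any dataset of bounded normalized Gram matrix, the fluctuations of a stochastic first-order method consist of a Gaussian field and of jumps from a few samples, and the system \eqref{eq:LK} determines both. State evolution is the case in which $S$ is diagonal in the sample index. Sparse interacting dynamics are the case $M=0$.

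The results have some limits. The horizon is fixed, and we obtain no explicit bound on $D(\varepsilon)$. Single-sample SGD is reached through a time discretization, and we have not constructed a continuous-time form of \eqref{eq:LK}. For a stream, the coefficients depend on the set of samples drawn. If the algorithm has no randomness at all, then $m=h$ and the theorem carries no information. It would be interesting to measure $S$ on text and image data, since it quantifies how far a dataset is from the regime in which Gaussian criteria for clipping were derived.

\appendix

\section{Proof of main theorems}\label{app:main}

We first treat Gaussian randomness, and then recover the discrete variables $b_i$ by smoothing. The letter $\kappa$ denotes a constant independent of $n$, whose value may vary. We write $Y\perp Y'$ if $\frac1n\E\Tr(Y^TY')\to0$. The entrywise product is $Y\circ Y'$, and $Y^{\circ2}=Y\circ Y$. To prove that a quantity tends to zero, it is enough to do so along some further subsequence of any given subsequence, so we pass to subsequences freely.

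We use the elementary bounds
\begin{equation}\label{eq:basic}
\nrm{YY'}\le\sup\|Y\|\,\nrm{Y'},\qquad
\|Y^{\circ2}\|\le\|Y\|^2,\qquad
\nrm{Y^{\circ2}}\le\sup\|Y\|\,\nrm{Y},
\end{equation}
and the transpose of the first. A bounded $Y$ is diffuse exactly when $Y^{\circ2}\approx0$. For a deterministic matrix $Y$ and centered random vectors $v,v'$,
\begin{equation}\label{eq:covbasic}
\nrm{Yv}\le\|\Cov v\|^{1/2}\nrm{Y},\qquad
\nrm{\Cov(v',v)}\le\|\Cov v\|^{1/2}\nrm{v'} .
\end{equation}
By K\H{o}nig's edge-colouring theorem, a sparse matrix is a sum of boundedly many products of a bounded diagonal matrix and a permutation matrix.

\subsection{Splitting a bounded matrix}

The first lemma is an elementary form of two facts about finite von Neumann algebras: the existence of conditional expectations and Kaplansky's density theorem.

\begin{lemma}\label{lem:split}
Let $Y$ be a deterministic sequence with $\|Y\|\le\beta$, where $\beta>0$.
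\begin{enumerate}[label=(\alph*),nosep]
\item $Y$ is local if and only if for every $\varepsilon>0$ there is a sparse $Y'$ with $\limsup\nrm{Y-Y'}\le\varepsilon$. One can take $\|Y'\|\le2\beta$. Local sequences are closed under sums, products and transposes, and are orthogonal to diffuse sequences.
\item Along a subsequence, $Y=S+M$ with $S$ local, $\|S\|\le\beta$, and $M$ diffuse.
\item If $Y$ is orthogonal to all deterministic diffuse sequences, then it is local. If it is also orthogonal to all sparse sequences, then $Y\approx0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $Y_\delta$ keep the entries of $Y$ of modulus greater than $\delta$. It has at most $\beta^2/\delta^2$ nonzero entries in each row and column, so it is sparse.

Let $\Pi$ be the map that clips singular values at $\beta$. It is the Frobenius projection onto the convex set $\{\|\cdot\|\le\beta\}$, so it is $1$-Lipschitz and fixes $Y$. Also $\Pi(B)=Bg(B^TB)$, where $g(s)=\min\{1,\beta/\sqrt s\}$ is continuous. Approximating $g$ by polynomials shows that, for sparse $B$, the matrix $\Pi(B)$ is a limit of sparse sequences in operator norm, uniformly in $n$.

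(a) Locality means that $\lim_\delta\limsup_n\nrm{Y-Y_\delta}=0$. Since $\nrm{Y-\Pi(Y_\delta)}\le\nrm{Y-Y_\delta}$, a local $Y$ has the required approximants. Conversely, if $Y'$ has at most $D$ nonzero entries per row, then $\nrm{Y-Y_\delta}^2\le\nrm{Y-Y'}^2+D\delta^2$. The remaining claims hold for sparse sequences, the last by H\"older's inequality, and they extend by \eqref{eq:basic}.

(b) Pass to a subsequence along which the measures $\Lambda_n=\frac1n\sum_{i,j}Y_{ij}^2\delta_{Y_{ij}}$ converge weakly to some $\Lambda$. Choose $\delta_n\to0$ such that $\Lambda_n([-\delta_n,\delta_n])\to\Lambda(\{0\})$, and set $B=Y_{\delta_n}$ and $S=\Pi(B)$. Then
\[
\limsup_n\nrm{B-Y_\delta}^2\le\Lambda(\{0<|s|\le\delta\}),
\]
which tends to zero with $\delta$. Hence both $B$ and $S$ can be approximated by sparse sequences in $\nrm{\cdot}$, and $S$ is local.

The entries of $Y-B$ are at most $\delta_n$ in modulus. So $Y-B$ is orthogonal to every sparse sequence, and therefore to $B-S$. This gives
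\[
\nrm{Y-B}^2+\nrm{B-S}^2+o(1)=\nrm{Y-S}^2=\nrm{\Pi(Y)-\Pi(B)}^2\le\nrm{Y-B}^2 ,
\]
so $B\approx S$. Since $B-S$ has bounded entries, $M=(Y-B)+(B-S)$ is diffuse.

(c) Along a subsequence as in (b), we have $Y\perp M$ and $S\perp M$, so $M\approx0$ and $Y$ is local there. If $Y$ were not local, there would be a subsequence and $\delta_n\to0$ along which $\nrm{Y-Y_{\delta_n}}$ is bounded below. No further subsequence of it could be local. The last claim follows from (a).
\end{proof}

\subsection{Covariances and local laws}

\begin{lemma}\label{lem:cov}
Let a random vector $v$ be built from a Gaussian vector of bounded covariance and from further independent variables $b_1,\dots,b_n$ by a fixed number of operations. Each operation is a sum, a deterministic affine map with bounded linear part, or a coordinatewise map as in Assumption~\ref{ass:iter}(c). Then $\Cov v$ is bounded. The bound does not depend on the laws or the ranges of the $b_i$.
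\end{lemma}

\begin{proof}
Let $\Delta v$ be the matrix whose $j$th column is the change in $v$ when $b_j$ is replaced by an independent copy. We claim that $\|\Delta v\|\le\kappa$. Sums and affine maps preserve such a bound. If $v_i=f_i(v_i^1,\dots,v_i^r,b_i)$, then Taylor's formula gives
\[
\Delta v=\sum_l\diag(\partial_lf)\,\Delta v^l+E,\qquad |E_{ij}|\le\kappa\sum_l(\Delta v^l)_{ij}^2+L\delta_{ij}.
\]
The matrix $E$ is bounded by \eqref{eq:basic}, which proves the claim.

The Jacobian $Dv$ with respect to the underlying standard Gaussian vector is bounded by the chain rule. The Poincar\'e and Efron--Stein inequalities now give, for every vector $e$,
\[
\Var\inner ev\le\E\|(Dv)^Te\|^2+\E\|(\Delta v)^Te\|^2\le\kappa\|e\|^2 . \qedhere
\]
\end{proof}

Let $V$ and $V'$ be families of a fixed number of random vectors in $\R^n$, and let $V_i$ collect the $i$th coordinates. We write $V\sim V'$ if, for every $r$,
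\[
\max_{\pi_1,\dots,\pi_r}\ \frac1n\sum_iW_2^2\big((V_{\pi_l(i)})_{l\le r},\,(V'_{\pi_l(i)})_{l\le r}\big)\longrightarrow0,
\]
where the maximum is over permutations of $\{1,\dots,n\}$.

\begin{lemma}\label{lem:transfer}
Suppose that $V\sim V'$.
\begin{enumerate}[label=(\alph*),nosep]
\item The relation is preserved by perturbations that are $\approx0$, and by appending the same uniformly Lipschitz coordinatewise function to both families.
\item It is preserved by appending $Sv$ and $Sv'$, where $S$ is local and $v,v'$ are corresponding centered members with bounded covariances.
\item $\E V\approx\E V'$. If the covariances are bounded, then $\Cov V-\Cov V'$ is orthogonal to all sparse sequences.
\item Let $Z$ be a fixed polynomial in local matrices and in matrices $\diag(v)$, where the $v$ are members of $V$. Let $Z'$ be the same polynomial for $V'$. If all these diagonal matrices are bounded, then $\E Z$ is local and $\E Z\approx\E Z'$.
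\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is immediate from the definition. So is (c), by the decomposition of sparse matrices into permutations. The same decomposition gives (b) for sparse $S$, and the general case follows from Lemma~\ref{lem:split}(a) and \eqref{eq:covbasic}.

For (d), Lemma~\ref{lem:split}(a) and \eqref{eq:basic} allow us to replace the local matrices by sparse ones. Then $Z$ is a finite sum of permutation matrices multiplied by diagonal matrices. The $i$th entry of each diagonal matrix is a bounded Lipschitz function of boundedly many of the $V_{\pi_l(i)}$. Both claims follow.
\end{proof}

\subsection{Alternating products are diffuse}

In this subsection all randomness comes from a standard Gaussian vector $w$. Let $w'$ be an independent copy, and put $w_\rho=\rho w+\sqrt{1-\rho^2}\,w'$. For Lipschitz functions $g,g'$ we use the Gaussian covariance identity and the $L^4$ Poincar\'e inequality:
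\begin{equation}\label{eq:gauss}
\Cov(g,g')=\int_0^1\E\inner{\nabla g(w_\rho)}{\nabla g'(w)}\,\dif\rho,\qquad
\E(g-\E g)^4\le\kappa\,\E\|\nabla g\|^4 .
\end{equation}

Call $\diag(g(w))$ \emph{regular} if $g$ takes values in $\R^n$, has uniformly bounded entries, and is Lipschitz for the Euclidean norms, uniformly in $n$. Let $\cZ$ be the algebra generated by the local sequences and the regular diagonal ones. A \emph{reduced word} is a product
\[
M_1Z_1M_2\cdots Z_{k-1}M_k,\qquad k\ge1,
\]
in which each $M_l$ is deterministic and diffuse, and each $Z_l\in\cZ$ satisfies $\E Z_l\approx0$. The $Z_l$ need not be independent of one another.

\begin{lemma}\label{lem:words}
Let $P,P'$ be reduced words and let $Y\in\cZ$. Then $P$, $PY$, $YP$ and $PYP'-\E[PYP']$ are diffuse. In particular, $\frac1n\E\Tr(PY)\to0$.
\end{lemma}

\begin{proof}
\emph{Reduction.} By Lemma~\ref{lem:split}(a), an element of $\cZ$ can be approximated in $\nrm\cdot$ by finite sums of products of a regular diagonal matrix and a permutation matrix. The operator norms of these sums are bounded independently of the accuracy. If $\E Z_l\approx0$, we may also center the diagonal factors. By \eqref{eq:basic}, diffuseness passes to such limits. Expand the sums and absorb the permutations into the $M_l$. We may then assume that $Z_l=\diag(g_l)$ with $\E g_l=0$, and that $Y$ is regular diagonal. The claims about $PY$ and $YP$ now follow from the claim about $P$, and the claim about the trace follows from H\"older's inequality.

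\emph{Fluctuations.} Let $Q$ be any product of bounded deterministic matrices and regular diagonal matrices. For its $l$th random factor, write $Q=Q_l^-\diag(g_l)\,Q_l^+$. Then
\begin{equation}\label{eq:grad}
\nabla Q_{ij}=\sum_l\sum_p(Q_l^-)_{ip}(Q_l^+)_{pj}\,\nabla g_{l,p}.
\end{equation}
The Jacobians $Dg_l$ are bounded, so
\[
\|\nabla Q_{ij}\|^2\le\kappa\sum_l\big((Q_l^-)^{\circ2}(Q_l^+)^{\circ2}\big)_{ij}.
\]
By \eqref{eq:gauss},
\begin{equation}\label{eq:fluct}
\frac1n\sum_{i,j}\E(Q_{ij}-\E Q_{ij})^4\le\kappa\sum_l\nrm{(Q_l^-)^{\circ2}(Q_l^+)^{\circ2}}^2 .
\end{equation}
By \eqref{eq:basic}, the right side tends to zero provided that, for each $l$, at least one of $Q_l^-$ and $Q_l^+$ is diffuse.

\emph{Induction on $k$.} The case $k=1$ holds by definition. Let $k\ge2$. For $Q=P$, every $Q_l^-$ is a shorter reduced word, so $P-\E P$ is diffuse by \eqref{eq:fluct}.

It remains to show that $\E P\approx0$. Write $P=M_1Z_1Q$, now with $Q=M_2Z_2\cdots M_k$. Since $g_1$ is centered, $\E[Z_1Q]_{ij}=\Cov(g_{1,i},Q_{ij})$. By \eqref{eq:gauss} and \eqref{eq:grad},
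\[
\E[Z_1Q]=\sum_{l=2}^{k-1}\int_0^1\E\big[(Q_l^-\circ B_l)\,Q_l^+\big]\dif\rho,\qquad B_l=Dg_1(w_\rho)\,Dg_l(w)^T .
\]
Here $B_l$ is bounded and $Q_l^-$ is a shorter reduced word. By the Cauchy--Schwarz inequality,
\[
\nrm{Q_l^-\circ B_l}^2\le\nrm{(Q_l^-)^{\circ2}}\,\nrm{B_l^{\circ2}}\longrightarrow0
\]
uniformly in $\rho$. Thus $\E P\approx0$, and $P$ is diffuse.

Finally, take $Q=PYP'$. Each random factor has a reduced word as its entire left part or as its entire right part. So \eqref{eq:fluct} shows that $Q-\E Q$ is diffuse.
\end{proof}

\subsection{The case of Gaussian randomness}\label{app:smooth}

\begin{proposition}\label{prop:smooth}
Suppose that Assumption~\ref{ass:iter} holds with $\omega_i=w_i$. Let $(m,C,S,M)$ satisfy the definition of a solution, except that $C-M\Gamma M^T$ is only required to be diffuse. Then $J$ and $\Gamma$ are local, $h\sim\hat h$, and the conclusions of Theorem~\ref{thm:main}(iii) hold.
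\end{proposition}

\begin{proof}
\emph{The homogenized process.} Let $\hat F$ be the lower triangular block matrix with blocks $\diag(\partial f_i^t/\partial h^s)$, evaluated at $(\hat h_i,w_i)$. Define $\hat F_w$ in the same way from the derivatives in $w$. Differentiating \eqref{eq:process} gives
\begin{equation}\label{eq:Zhat}
\hat Z:=\frac{\partial\hat\zeta}{\partial\hat\xi}=(I-\hat FS)^{-1}(\hat F-J),\qquad
\hat W:=\frac{\partial\hat\zeta}{\partial w}=(I-\hat FS)^{-1}\hat F_w .
\end{equation}
The inverse is a polynomial, because $\hat FS$ is strictly lower triangular. By definition, $J=\E[\hat F(I+S\hat Z)]$ and $\E\hat Z=0$. Induction over block rows, using Lemma~\ref{lem:transfer}(d), shows that $J$ is local. Write $\hat\xi$ as $C^{1/2}$ times a standard Gaussian vector. The blocks of $\hat F$ and $\hat F_w$ are then regular, so $\hat Z,\hat W\in\cZ$.

Let a subscript $\rho$ denote evaluation at the $\rho$-correlated copy of all Gaussian variables. By \eqref{eq:gauss},
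\[
\Gamma=\int_0^1\E\big[\hat ZC\hat Z_\rho^T+\hat W\hat W_\rho^T\big]\dif\rho .
\]
Along a subsequence, split $C=C_1+C_2$ with $C_1$ local and $C_2$ diffuse. Let $N$ be deterministic and diffuse. The matrix $\hat ZC_1\hat Z_\rho^T+\hat W\hat W_\rho^T$ belongs to $\cZ$, and the blocks of $N^T\hat ZC_2$ are sums of reduced words. Lemma~\ref{lem:words} and dominated convergence in $\rho$ give $\Gamma\perp N$. So $\Gamma$ is local by Lemma~\ref{lem:split}(c).

\emph{A change of variables in the true iteration.} Define causally
\[
\xi=M\zeta,\qquad \zeta=u-\E u-J\xi .
\]
These vectors are centered and are uniformly Lipschitz functions of $w$. Since $u-\E u=(I+JM)\zeta$, we have the exact identity
\begin{equation}\label{eq:exact}
h=(a+A\,\E u)+\xi+\tilde S\zeta,\qquad \tilde S:=A(I+JM)-M\approx S .
\end{equation}
In particular, $\tilde S$ is local. Define $Z,W\in\cZ$ by the formulas in \eqref{eq:Zhat}, with $\tilde S$ in place of $S$ and with the derivatives of $f$ evaluated at $(h_i,w_i)$. The Jacobians with respect to $w$ satisfy $D\zeta=Z\,D\xi+W$ and $D\xi=M\,D\zeta$. Therefore
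\begin{equation}\label{eq:jac}
D\xi=PW,\qquad D\zeta=W+ZPW,\qquad P=M+MZM+MZMZM+\cdots .
\end{equation}
The series is finite. The block rows of $P$ up to $t+1$ involve only the block rows of $Z$ up to $t$.

We prove by induction that
\begin{equation}\label{eq:IH}
(w,\xi^0,\dots,\xi^t)\sim(w,\hat\xi^0,\dots,\hat\xi^t).
\end{equation}
This is trivial for $t=-1$. Assume it for some $t$.

\emph{Step 1: the other vectors agree.} We append $h^s,u^s,\zeta^s$ to \eqref{eq:IH}, for $s=0,\dots,t$ in turn. Suppose that this has been done before step $s$. By Lemma~\ref{lem:transfer}(c), $(a+A\,\E u)^s\approx m^s$. By \eqref{eq:exact} and \eqref{eq:covbasic},
\[
h^s\approx m^s+\xi^s+(S\zeta)^s .
\]
Lemma~\ref{lem:transfer}(a,b) lets us append $h^s$ and then $u^s$. Since $\E u^s\approx\E\hat u^s$ and $J$ is local, we can also append $\zeta^s$.

The first derivatives of $f$ are bounded and Lipschitz, so they may be appended as well. Lemma~\ref{lem:transfer}(d) now gives $\E Z\approx\E\hat Z=0$ in the block rows up to $t$. Consequently, the blocks of $P$ in the rows up to $t+1$ are sums of reduced words.

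\emph{Step 2: the covariances agree.} Restrict all block matrices to times at most $t$. By \eqref{eq:gauss} and \eqref{eq:jac},
\[
\Cov\zeta=\int_0^1\E\big[(I+ZP)\,WW_\rho^T\,(I+Z_\rho P_\rho)^T\big]\dif\rho .
\]
Let $N$ be deterministic and diffuse. By cyclicity, the trace of $N^T$ times the matrix inside the expectation equals
\[
\Tr\Big[\big(N^T+N^TZP+P_\rho^TZ_\rho^TN^T+P_\rho^TZ_\rho^TN^TZP\big)\,WW_\rho^T\Big].
\]
The blocks of the first factor are sums of reduced words, and $WW_\rho^T\in\cZ$. Lemma~\ref{lem:words} gives $\Cov\zeta\perp N$. Thus $\Cov\zeta-\Gamma$ is orthogonal to all deterministic diffuse sequences. By Step 1 and Lemma~\ref{lem:transfer}(c), it is also orthogonal to all sparse ones. Lemma~\ref{lem:split}(c) yields $\Cov\zeta\approx\Gamma$ up to time $t$.

Since $\Cov\xi=M(\Cov\zeta)M^T$, it follows that $\Cov\xi-C$ is diffuse up to time $t+1$.

\emph{Step 3: the next field is Gaussian.} Let $V=(w,\xi^0,\dots,\xi^{t+1})$, and consider its Stein kernel
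\[
\mathcal T=\int_0^1\E\big[DV(w)\,DV(w_\rho)^T\,\big|\,w\big]\dif\rho,\qquad \E\mathcal T=\Cov V .
\]
By \eqref{eq:jac}, the matrix inside the expectation consists of
\[
I,\qquad PW,\qquad W_\rho^TP_\rho^T,\qquad PWW_\rho^TP_\rho^T .
\]
By Lemma~\ref{lem:words}, the second and third are diffuse, and the fourth is diffuse after centering. Jensen's inequality and Step 2 show that $\mathcal T-\Sigma$ is diffuse, where $\Sigma=I\oplus C$ is the covariance of $\hat V=(w,\hat\xi^0,\dots,\hat\xi^{t+1})$.

We use the multivariate Stein bound \citep[Theorem 6.1.2]{nourdin}, which allows singular covariances. For a set $\mathcal I$ of coordinates of fixed size, and a $C^2$ function $\phi$ with bounded Hessian, it states that
\[
|\E\phi(V_{\mathcal I})-\E\phi(\hat V_{\mathcal I})|\le\kappa\,\|\nabla^2\phi\|_\infty\Big(\sum_{j,k\in\mathcal I}\E(\mathcal T_{jk}-\Sigma_{jk})^2\Big)^{1/2}.
\]
Let $\mathcal I$ consist of all coordinates at the samples $\pi_1(i),\dots,\pi_r(i)$. Because $\mathcal T-\Sigma$ is diffuse, the average over $i$ of the last sum tends to zero, uniformly in the permutations.

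The coordinates of $V$ and $\hat V$ have uniformly bounded fourth moments. In a fixed dimension, the laws with a given fourth-moment bound form a $W_2$-compact set, and the test functions above separate its points. So on this set, a small discrepancy over test functions with Hessian bounded by one forces a uniformly small $W_2$ distance. This proves \eqref{eq:IH} for $t+1$.

Step 1 at $t=T$ gives $h\sim\hat h$. Finally, $\frac1n\sum_i\phi_i(h_i)$ is a $\kappa n^{-1/2}$-Lipschitz function of $w$, so its variance tends to zero.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Existence.}
Suppose that all objects have been constructed at times before $t$, with bounded matrices. The corresponding blocks of $J$ are bounded by the chain rule, and those of $\Gamma$ by Lemma~\ref{lem:cov}. Block row $t$ of $A(I+JM)$ involves only these times. Split it by Lemma~\ref{lem:split}(b) to obtain row $t$ of $S$ and of $M$. Set $m^t=(a+A\,\E\hat u)^t$, and set $C=M\Gamma M^T$ up to time $t$. This matrix is positive semidefinite and extends its previous value. After $T+1$ steps we have (i).

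\paragraph{Smoothing.}
Realize $b_i$ as a step function, with at most $L$ steps, of an additional standard Gaussian variable $v_i$. Let $f^\sigma$ be the convolution of $f$ in $v_i$ with a smooth probability density supported in $[-\sigma,\sigma]$.

For fixed $\sigma$, Proposition~\ref{prop:smooth} applies to $f^\sigma$, with Gaussian variables $(w_i,v_i)$ and a constant depending on $\sigma$. If we instead regard $v_i$ as the variable $b_i$, then $f^\sigma$ satisfies Assumption~\ref{ass:iter}(c) with the original $L$. So the bounds in Lemma~\ref{lem:cov} and in the existence proof are uniform in $\sigma$.

The functions $f_i^\sigma$ and $f_i$ of $(h,w)$ coincide unless $v_i$ lies in a set of probability at most $\kappa\sigma$, and they always differ by at most $L$. Hence the corresponding iterations satisfy
\begin{equation}\label{eq:smoothing}
\nrm{h^\sigma-h}\le\kappa\sqrt\sigma .
\end{equation}

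\begin{lemma}\label{lem:cont}
Consider two processes \eqref{eq:process}, with parameters $(m,C,S,f)$ and $(m',C',S',f')$ and bounded matrices. Suppose that $f'=f$, or that $f'=f^{\sigma_n}$ with $\sigma_n\to0$. If $(m,C,S)\approx(m',C',S')$ up to time $t$, then they can be coupled so that $\hat h\approx\hat h'$ and $\hat u\approx\hat u'$ up to time $t$. Moreover, $J\approx J'$ and $\Gamma\approx\Gamma'$ up to time $t$.
\end{lemma}

\begin{proof}
Restrict to times at most $t$. Use the same $(w,v)$ in both processes, and put $\hat\xi=C^{1/2}g$ and $\hat\xi'=C'^{1/2}g$ with $g$ standard Gaussian. The Powers--St\o rmer inequality gives
\[
\|C^{1/2}-C'^{1/2}\|_F^2\le\Tr|C-C'|=o(n),
\]
so $\hat\xi\approx\hat\xi'$. All covariances are bounded by Lemma~\ref{lem:cov}.

Now go through \eqref{eq:process} in order. At each time, \eqref{eq:covbasic} gives $\hat h\approx\hat h'$. The bounds on the derivatives of $f$ then give $\hat u\approx\hat u'$ and $\hat F\approx\hat F'$. Next, $J\approx J'$ follows from $J=\E[\hat F(I+S\hat Z)]$, \eqref{eq:Zhat} and \eqref{eq:basic}. Finally, \eqref{eq:covbasic} gives $\hat\zeta\approx\hat\zeta'$ and $\Gamma\approx\Gamma'$.
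\end{proof}

\paragraph{Uniqueness.}
Let two solutions agree up to $\approx$ at times before $t$. By Lemma~\ref{lem:cont} and \eqref{eq:LK}, $m^t\approx m'^t$, and in block row $t$,
\[
(S-S')+(M-M')\approx0 .
\]
The two summands are orthogonal by Lemma~\ref{lem:split}(a), so each is $\approx0$. The third relation in \eqref{eq:LK} then gives $C\approx C'$ up to time $t$. Induction proves uniqueness. Note that this argument uses the locality of $S'$ only through the relations $S'\perp M$ and $S'\perp M'$.

\paragraph{Convergence.}
Let $(m,C,S,M)$ be a solution, and fix a deterministic diffuse $N$. By a diagonal argument, pass to a subsequence along which, for each $\sigma\in\{1,\frac12,\frac13,\dots\}$, the existence proof gives a solution $(m^\sigma,C^\sigma,S^\sigma,M^\sigma)$ for $f^\sigma$. These solutions satisfy \eqref{eq:LK} with equality, and their matrices are bounded uniformly in $\sigma$. For each fixed $\sigma$, Lemma~\ref{lem:split}(a) and Proposition~\ref{prop:smooth} give
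\[
(M^\sigma)^{\circ2}\approx0,\qquad S^\sigma\perp M^\sigma,\qquad S^\sigma\perp M,\qquad \Gamma^\sigma\perp N,\qquad h^\sigma\sim\hat h^\sigma .
\]
These are countably many statements that a number tends to zero. They therefore remain true for $\sigma=\sigma_n$ if $\sigma_n\to0$ slowly enough.

The uniqueness argument now applies with $f'=f^{\sigma_n}$. With Lemma~\ref{lem:cont}, it gives $\hat h\approx\hat h^{\sigma_n}$ and $\Gamma\approx\Gamma^{\sigma_n}$. By \eqref{eq:smoothing}, we conclude that $h\sim\hat h$, which contains \eqref{eq:main}.

We also obtain $\Gamma\perp N$. Since $N$ was arbitrary, $\Gamma$ is local. The proof in Proposition~\ref{prop:smooth} that $J$ is local applies without change. Lastly, \eqref{eq:smoothing} and the Gaussian case show that
\[
\limsup_n\Var\Big(\frac1n\sum_i\phi_i(h_i)\Big)\le\kappa\sigma
\]
for every fixed $\sigma$. This completes the proof of (ii) and (iii). \qed

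\subsection{Proof of Theorem~\ref{thm:uniform}}

Take $\kappa$ large enough to cover $\|A\|$ and the bounds of Theorem~\ref{thm:main}(i), with the blocks of $S$ allowed twice their bound. Suppose that the claim fails for some $\varepsilon$. Then for every $D$ there is an instance, of some size $n_D$, with no tuple of the required kind.

If $n\le D$, the choice $S=A$, $M=C=0$, $m=\E h$ solves \eqref{eq:LK} exactly and gives $\hat h=h$. Hence $n_D>D$. Along a subsequence of these instances, Theorem~\ref{thm:main}(i) provides a solution $(m,C,S,M)$.

By Lemma~\ref{lem:split}(a) and a diagonal choice, there is $S'\approx S$ that satisfies the norm bound and whose blocks, in the $D$th instance, have at most $D$ nonzero entries per row and column. The sequence $S'$ is local, and $(m,C,S',M)$ is a solution by Lemma~\ref{lem:cont}. By Theorem~\ref{thm:main}(iii), it satisfies (a)--(d) for large $D$. This is a contradiction. \qed

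\section{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

In this appendix, $\kappa$ depends only on $L$ and $T_0$.

\subsection{Grouping the steps into batches}

Let $z_1,z_2,\dots$ be the samples in the order in which SGD uses them, and let $e_k$ be a real function of $z_1,\dots,z_{k+1}$. Write $\E_k$ for expectation given $z_1,\dots,z_k$. Since $\|K\|\le1$, we have $\|\E_k[x_{k+1}e_k]\|^2\le\E_ke_k^2$. Separating the conditional means from the martingale part gives, for any sum over at most $2T_0d$ steps,
\begin{equation}\label{eq:mart}
\E\Big\|\frac1d\sum_kx_{k+1}e_k\Big\|^2\le\frac\kappa d\sum_k\E e_k^2 .
\end{equation}
In particular, $\E\|\theta_k-\theta_{k'}\|^2\le\kappa|k-k'|/d$.

Let $\tilde\psi$ be a mollification of $\psi$ in its second argument, with $|\tilde\psi-\psi|\le\sqrt\tau$. Let $0=k_0\le k_1\le\dots\le k_T$ be integers, independent of the stream, such that $\max_t|k_t-t\tau d|\le\tau d$ with probability tending to one. Condition on their values, assuming that this bound holds. Define $\tilde\theta_0=\theta_0$ and
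\[
\tilde\theta_{k+1}=\tilde\theta_k-\frac1d\,x_{k+1}\,\tilde\psi\big(t\tau,\inner{x_{k+1}}{\tilde\theta_{k_t}},z_{k+1}\big),\qquad k_t\le k<k_{t+1}.
\]
The difference $e_k$ between the scalar coefficients of the two updates satisfies
\[
\E e_k^2\le\kappa\big(\tau+\E\|\theta_{k_t}-\tilde\theta_{k_t}\|^2\big).
\]
By \eqref{eq:mart} and Gronwall's inequality, for large $d$,
\begin{equation}\label{eq:freeze}
\max_{t\le T}\E\|\theta_{\lfloor t\tau d\rfloor}-\tilde\theta_{k_t}\|^2\le\kappa\tau .
\end{equation}

\subsection{A fixed dataset}

Take the batch sizes $k_{t+1}-k_t$ to be independent Poisson variables of mean $\tau d$. The counts $b_i^t$ are then independent Poisson variables of mean $\tau d/n$, and $X\tilde\theta_{k_t}$ satisfies \eqref{eq:batch}. We have $\|XX^T/d\|=(n/d)\|K\|\le L$ and $\|Xv\|^2/n\le\|v\|^2$. So \eqref{eq:freeze} controls the predictions, and we fix $\tau$ accordingly.

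Now truncate the counts at a level $\ell$. The change in the counts, measured in $\nrm\cdot$, decays faster than any power of $\ell$. The truncated iteration amplifies it by a factor of at most $T(\kappa\ell)^T$. For large $\ell$ the error is therefore as small as required, and Assumption~\ref{ass:iter} holds.

\subsection{A stream}

Generate the stream as follows. Draw $z_1,\dots,z_n$ independently. Give each training sample an independent uniform label $b_i\in\{0,\dots,T-1\}$, and process the samples in order of their labels, breaking ties at random. The resulting stream is i.i.d.\ and is independent of the numbers $k_t=\#\{i:b_i<t\}$. So \eqref{eq:freeze} applies, and $X\tilde\theta_{k_t}$ satisfies \eqref{eq:batch}, with $b_i^t=\mathbf 1\{b_i=t\}$ for training samples and $b_i^t=0$ for test samples. It remains to deal with the Gram matrix, whose norm need not be bounded.

\begin{lemma}\label{lem:pac}
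With probability tending to one, $\frac1n\sum_i|\inner{x_i}{v}|^{4/3}\le\kappa$ for all $v$ with $\|v\|\le1$.
\end{lemma}

\begin{proof}
We use a PAC-Bayesian counting argument of the kind found in \citet{oliveira}. Fix a power of two $\lambda\in[1,\sqrt{Ld}]$. Put $\beta=d\lambda^{-3/2}$ and $\nu_v=N(v,\beta^{-1}I)$, and let
\[
N(v)=\#\{i:|\inner{x_i}v|>\lambda\},\qquad p(v)=\Pr(|\inner xv|>\lambda).
\]
For each $v$ we have $\E e^{N(v)-2np(v)}\le1$. Integrate this against $\nu_0$, and apply Markov's inequality and the Donsker--Varadhan formula. With probability at least $1-1/n$, for all $\|v\|\le1$,
\[
\int N\,\dif\nu_v\le2n\int p\,\dif\nu_v+\frac\beta2+\log n .
\]
By the symmetry of the Gaussian perturbation, the left side is at least $N(v)/2$. Chebyshev's inequality and the Gaussian tail bound give
\[
\int p\,\dif\nu_v\le4\lambda^{-2}+2e^{-\sqrt\lambda/(8L)}\le\kappa\lambda^{-3/2}.
\]
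Thus $N(v)\le\kappa n\lambda^{-3/2}$. Take a union bound over the $O(\log d)$ values of $\lambda$. The claim follows because $\sum_j2^{4j/3}2^{-3j/2}<\infty$.
\end{proof}

Outside the event of Lemma~\ref{lem:pac}, replace the Gram matrix by zero. On that event, H\"older's inequality gives, for all $v$ and $u$,
\begin{equation}\label{eq:holder}
\frac1n\sum_i|\inner{x_i}v|\le\kappa\|v\|,\qquad
\Big\|\frac1d\sum_ix_iu_i\Big\|\le\kappa\Big(\frac1n\sum_iu_i^4\Big)^{1/4}.
\end{equation}

The little Grothendieck theorem \citep[Section 5]{pisier} states that for a linear map $U$ from $\ell_\infty^n$ to a real Hilbert space there is a probability vector $(p_i)$ with
\[
\|Uu\|^2\le\frac\pi2\,\|U\|^2\sum_ip_iu_i^2\qquad\text{for all }u .
\]
Apply it to $U=X^T/d$, whose norm is at most $\kappa$ by \eqref{eq:holder}. For $\delta>0$, discard the samples with $p_i>1/(\delta n)$. There are at most $\delta n$ of them, and the Gram matrix of the remaining samples, divided by $d$, has norm at most $\kappa/\delta$. Choose the first subset, in a fixed enumeration, with these two properties. It is a function of $z_1,\dots,z_n$ alone, so the labels $b_i$ remain conditionally independent.

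Let $\bar\theta^t$ be the batch iteration that ignores the discarded samples, and put $r_t=\|\tilde\theta_{k_t}-\bar\theta^t\|$. Since $\tilde\psi$ is bounded and Lipschitz, \eqref{eq:holder} gives
\[
r_0=0,\qquad r_{t+1}\le r_t+\kappa\,(r_t+\delta)^{1/4}.
\]
For fixed $T$, it follows that $\max_tr_t\to0$ as $\delta\to0$, uniformly in $d$.

The iteration \eqref{eq:batch}, with the discarded rows and columns set to zero, satisfies Assumption~\ref{ass:iter} given the samples. It has $h_i^t=\inner{x_i}{\bar\theta^t}$ at every retained sample. By \eqref{eq:freeze} and \eqref{eq:holder}, the error in Theorem~\ref{thm:sgd} is at most
\[
\kappa\sqrt\tau+\kappa\max_tr_t+\delta+o(1),
\]
with $r_t$ replaced by its deterministic bound. Choose $\tau$ first and then $\delta$. \qed

\end{document}
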